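# Ideal Maxisets for Level-Wise Thresholding of a Density on $\mathbb R$

Claude

*Autonomous unpublished manuscript*

*We estimate a density on $\mathbb R$ with a piecewise constant analysis wavelet, under the Besov loss $\mathcal B^0_{p,p}$, at the rates $n^{-\alpha p/2}$ and $(n^{-1}\log n)^{\alpha p/2}$, where $2/p<\alpha<1$. We find the ideal maxisets of two families of rules that use resolutions up to $n/\log n$. Monotone rules keep the largest empirical coefficients of each level. Band rules keep those whose magnitude lies in a union of intervals of relative length bounded below. Thresholds and intervals may depend on the whole sample, or be chosen by an oracle. The two ideal maxisets contain the same compactly supported densities. On $\mathbb R$, however, there is a density on which every monotone rule loses a power of $n$ against one adaptive band rule. We determine the largest possible loss of exponent, and also that of band rules on the maxiset of variance-normalized thresholding. Finally, among linear spaces that are solid, invariant under permutations within levels and contain a continuous density, the ideal space of band rules is the largest whose densities any procedure can estimate at the given rate.*

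Key words: adaptive procedures, data-driven thresholds, density estimation, lower bounds, maxiset theory, unbounded support.

Mathematics Subject Classification: 62G05, 62G07, 62G20.

## 1. Introduction

The maxiset of a procedure is the set of functions on which it attains a prescribed rate (Cohen, DeVore, Kerkyacharian and Picard [8]). Autin [2] applied this notion to densities on $\mathbb R$. He called a rule *elitist* if it discards every empirical coefficient below $v_n=\mu\sqrt{\log n/n}$, and showed that such rules are confined to a weak Besov space. He then obtained a larger maxiset for the rule of Juditsky and Lambert-Lacroix [13], which compares each coefficient with its estimated standard deviation. Reynaud-Bouret and Rivoirard [14] proved a similar result for quadratic loss under weaker assumptions. Minimax rates on the line are studied in [13, 15, 10].

Many other data-driven thresholds make no use of individual variances. The methods of Donoho and Johnstone [9], Juditsky [12], Birgé and Massart [5] and Abramovich, Benjamini, Donoho and Johnstone [1] choose a cut-off for each level and retain the coefficients above it. These rules need not be elitist, so the bound of [2] does not apply to them. Maxisets of some such selection rules are known in Gaussian white noise [3], where all coefficients have the same variance. How far can they go on $\mathbb R$, where the variances differ by powers of $n$?

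We answer this question for the basis, the loss and the range $\alpha p>2$ of [2]. There are three results.

First, we find the ideal maxiset of these *monotone rules*, and that of the wider family of *band rules*, which may keep small coefficients while discarding larger ones. Both maxisets are exact, including logarithms, and both are attained adaptively.

Secondly, we measure the gaps between the families. Let $\alpha=2s/(1+2s)$. We construct one density in $\mathcal B^s_{\infty,\infty}$ on which the best risk is $n^{-e}$, up to logarithms, with
$$e=\frac{s(p-1)}{1+2s-2s/p}\quad\text{for monotone rules},$$
whereas a band rule attains the exponent $sp/(1+2s)$. Linear estimators were already known to be inefficient on Hölder classes on $\mathbb R$ [13]. Our lower bound covers all level-wise thresholds, including oracle ones, and holds at a fixed density for all large $n$. On the maxiset where variance-normalized thresholding has exponent $\alpha p/2$, the exponent that band rules can guarantee is exactly $\alpha p/(2+\alpha)$.

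Thirdly, we prove a bound for arbitrary procedures. Among the solid, level-wise symmetric linear spaces containing a continuous density, no procedure can improve on the ideal space of band rules.

Some ingredients are borrowed. Comparing an observed number of exceedances with the number expected from noise is the idea of Benjamini and Hochberg [4]. The first $2^j$ terms of our sequence $\tau_{jl}$ have the order of the thresholds in [1], and spaces defined by rearrangement within levels appear in [3]. Our examples put oscillations in regions of low density, as in [13, 10]. That unequal variances can destroy the monotonicity of optimal decisions was noted in multiple testing by Cao, Sun and Kosorok [6].

Section 2 describes the model and Section 3 the functional spaces. Section 4 finds the two ideal maxisets. Section 5 contains the examples and the bound for arbitrary procedures. Technical lemmas are proved in Section 6.

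## 2. Density Estimation Model

Let $X_1,\dots,X_n$, $n\ge3$, be independent with density $f\in L_p(\mathbb R)$. Throughout, $p>2$ and $2/p<\alpha<1$.

We use a biorthogonal system of Cohen, Daubechies and Feauveau [7], as in [2] up to a translation:
$$\phi=\mathbf 1_{[0,1)},\qquad \psi=\sum_{i\in I}a_i\mathbf 1_{[i/2,(i+1)/2)},$$
with $I$ finite and all $a_i\neq0$. The duals $\tilde\phi,\tilde\psi$ are continuous and compactly supported, with $\sum_k\tilde\phi(\cdot-k)=1$ and $\int\tilde\psi=0$. Put $\psi_{-1k}=\phi(\cdot-k)$ and $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$ for $j\ge0$, and likewise for the duals. We write:

- $\beta_{jk}=\int f\psi_{jk}$, $\ \hat\beta_{jk}=n^{-1}\sum_i\psi_{jk}(X_i)$ and $Z_{jk}=\hat\beta_{jk}-\beta_{jk}$;
- $\sigma_{jk}^2=\operatorname{Var}\psi_{jk}(X_1)$ and $\pi_{jk}=\mathbb P(\psi_{jk}(X_1)\ne0)$;
- $w_j=2^{j(p/2-1)}$, and $j_n$ for the integer with $2^{j_n}\le n/\log n<2^{j_n+1}$.

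Functions are identified with their arrays of coefficients. The loss is the $p$th power of the $\mathcal B^0_{p,p}$ norm,
$$\|c\|^p=\sum_{j\ge-1}w_j\sum_k|c_{jk}|^p .$$
The $\ell_q$ norm on one level is denoted by $|\cdot|_q$. A number is *dyadic* if it is an integer power of 2. Constants, including those in $\lesssim$ and $\asymp$, may depend on the basis, $p$, $\alpha$, the density and the rule, but not on $n$, $j$, $k$ or a scale variable.

Compact support gives
$$|\beta_{j\cdot}|_1+|\hat\beta_{j\cdot}|_1\lesssim2^{j/2},\qquad \sum_k\sigma_{jk}^2\lesssim2^j,\qquad \mathbb E|Z_{j\cdot}|_2^{2p}\lesssim(2^j/n)^p.\tag{2.1}$$
The last bound follows from the bounded differences inequality, since $Z_{j\cdot}$ is a mean of independent centred vectors of $\ell_2$ norm $O(2^{j/2})$.

We also have $\sigma_{jk}^2\ge2^j\pi_{jk}(\min a_i^2-\pi_{jk}\max a_i^2)$. Hence, if $f$ is bounded, then $\sigma_{jk}\lesssim1$ and, for all large $j$,
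$$\sigma_{jk}^2\gtrsim2^j\pi_{jk}\gtrsim2^{j/2}|\beta_{jk}|.\tag{2.2}$$
If $\sup_k|\beta_{jk}|\lesssim2^{-j(1/2+\delta)}$ for some $\delta>0$, the wavelet series converges uniformly, so $f$ is bounded and continuous.

## 3. Maxiset Point of View

### 3.1. Maxiset notation

For $b\in\{0,1\}$ let $r_n=(n^{-1}\log^bn)^{\alpha p/2}$. The case $b=1$ is the rate of [2]. Set
$$MS(\hat f,r_n)=\Big\{\text{densities }f:\ \sup_n r_n^{-1}\,\mathbb E\|\hat f-f\|^p<\infty\Big\}.$$
Following [2], a set is the *ideal maxiset* of a family if it contains the maxiset of every member and equals the maxiset of one member.

### 3.2. Functional spaces

The spaces $\mathcal B^t_{p,\infty}$ and $\mathcal B^t_{\infty,\infty}$ are defined by $w_j|c_{j\cdot}|_p^p\lesssim2^{-jtp}$ and $|c_{jk}|\lesssim2^{-j(t+1/2)}$ respectively. The spaces $W((1-\alpha)p,p)$ and $W^*((1-\alpha)p,p)$ of [2], written here $W_\alpha$ and $W^*_\alpha$, are defined by
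$$\sum_{j,k}w_j|\beta_{jk}|^p\mathbf 1\{|\beta_{jk}|\le\lambda\}\lesssim\lambda^{\alpha p}
\quad\text{and}\quad
\sum_{j,k}w_j|\beta_{jk}|^p\mathbf 1\{|\beta_{jk}|\le\lambda\sigma_{jk}\}\lesssim\lambda^{\alpha p}$$
for all $\lambda>0$.

We recall two results of [2], for $b=1$. The maxiset of an elitist rule is contained in $\mathcal B^{\alpha/2}_{p,\infty}\cap W_\alpha$ (Theorem 4.1 there). For $\mu$ large enough, the rule that keeps $\hat\beta_{jk}$, $j<j_n$, when it exceeds in modulus $v_n$ times the sample standard deviation of the $\psi_{jk}(X_i)$ has maxiset $\mathcal B^{\alpha/2}_{p,\infty}\cap W^*_\alpha$ (Theorem 5.1 there). These serve for comparison and are not used in our proofs.

Define
$$s=\frac{\alpha}{2(1-\alpha)},\qquad \rho(\lambda)=\big(\lambda^2\log^b(e+1/\lambda)\big)^{\alpha p/2},\qquad \lambda_j=2^{-j/2}\big(2^{-j}(1+j)^b\big)^s .$$
Then $r_n\asymp\rho(n^{-1/2})$ and $\rho(\lambda_j)\asymp(2^j\lambda_j^2)^{p/2}$. Fix $\alpha_1\in(2/p,\alpha)$. For $\lambda\le\lambda'$,
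$$(\lambda'/\lambda)^{\alpha_1p}\lesssim\rho(\lambda')/\rho(\lambda)\le(\lambda'/\lambda)^{\alpha p}.\tag{3.1}$$
Summing geometric series over $j\ge0$, and using $\alpha_1p>2$, we get
$$\sum_{\lambda_j\ge\lambda}(2^j\lambda^2)^{p/2}+\sum_{\lambda_j<\lambda}(\lambda/\lambda_j)^2\rho(\lambda_j)\lesssim\rho(\lambda).\tag{3.2}$$

All arrays $c$ below tend to zero along each level. Let $c^*_{j1}\ge c^*_{j2}\ge\cdots$ be the decreasing rearrangement of $(|c_{jk}|)_k$. For $j\ge0$ put
$$\tau_{jl}=\sqrt{\log(1+2^j/l)},\qquad R_j(c)=\sum_{l>2^j}(c^*_{jl})^p,\qquad \Psi_j(c,\lambda)=\sum_{l\ge1}\min(c^*_{jl},\lambda\tau_{jl})^p.$$
Since $p>2$, we have $\sum_{l\ge1}\tau_{jl}^p\lesssim2^j$.

**Definition 3.1.** An array $c$ belongs to $\mathcal U_{\alpha,b}$ if
$$\Phi(c,\lambda):=\sum_{j\ge0}w_j\sum_{l\le2^j}\min(c^*_{jl},\lambda\tau_{jl})^p\lesssim\rho(\lambda)\qquad(\lambda>0).$$
It belongs to $\mathcal M_{\alpha,b}$ if, in addition, $w_jR_j(c)\lesssim\rho(\lambda_j)$ for $j\geq 0$.

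Thus $\mathcal U_{\alpha,b}$ constrains only the $2^j$ largest coefficients of level $j$. It is a linear space, because $(c+c')^*_{j,2l-1}\le c^*_{jl}+c'^*_{jl}$.

**Lemma 3.1.**

1. *An array $c$ belongs to $\mathcal U_{\alpha,b}$ if and only if, for all $\lambda>0$,*
$$S(c,\lambda):=\sum_{j\ge0}w_j\sum_{l\le2^j}(c^*_{jl})^p\,\mathbf 1\{\lambda\tau_{jl}/2<c^*_{jl}\le\lambda\tau_{jl}\}\lesssim\rho(\lambda).$$
2. *There is $\varepsilon_0=\varepsilon_0(\alpha,p)>0$ such that every $c\in\mathcal U_{\alpha,b}$ satisfies*
$$c^*_{j,2^j}\lesssim\lambda_j,\qquad c^*_{j1}\lesssim2^{-j(1/2+2\varepsilon_0)},\qquad\sum_{j\ge0}w_j\Psi_j(c,\lambda)\lesssim\rho(\lambda).$$
3. *A density in $\mathcal U_{\alpha,b}$ is bounded, satisfies $w_jR_j(\beta)\lesssim(2^{j/2}\lambda_j)^{p-1}$, and belongs to $\mathcal B^t_{p,\infty}$ for some $t>\alpha/2$.*

The proof is in the Appendix.

**Proposition 3.1.**

1. *$W_\alpha\subset\mathcal M_{\alpha,1}$, $\ \mathcal B^s_{p,\infty}\subset\mathcal M_{\alpha,0}$ and $\mathcal B^s_{\infty,\infty}\subset\mathcal U_{\alpha,0}$.*
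2. *$\mathcal U_{\alpha,b}$ and $\mathcal M_{\alpha,b}$ contain the same compactly supported densities.*
3. *Every density in $\mathcal U_{\alpha,0}$ belongs to $\mathcal B^{\alpha/2}_{p,\infty}\cap W^*_\alpha$.*

*Proof.* 1. Let $c\in W_\alpha$. Dyadic summation gives $\sum_{j,k} w_j\min(|c_{jk}|,x)^p\lesssim x^{\alpha p}$. Taking $x=c^*_{j1}$ and using $\alpha p>2$ gives $c^*_{j1}\lesssim2^{-j/2}$. Now let $x=\lambda\sqrt{\log(e+1/\lambda)}$. If $2^j\le\lambda^{-2}$ then $\lambda\tau_{jl}\lesssim x$, and otherwise $c^*_{jl}\lesssim x$. So $c\in\mathcal U_{\alpha,1}$. Then $c^*_{j,2^j}\lesssim\lambda_j$ yields $w_jR_j(c)\lesssim\lambda_j^{\alpha p}$.

For either Besov space, level $j$ contributes $O(\min\{(2^j\lambda^2)^{p/2},2^{-jsp}\})$ to $\Phi$, and (3.2) applies. In $\mathcal B^s_{p,\infty}$ the condition on $R_j$ is immediate.

2. A compactly supported density has $O(2^j)$ nonzero coefficients at level $j$. Hence $w_jR_j\lesssim w_j2^j\lambda_j^p\asymp\rho(\lambda_j)$.

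3. By boundedness and (2.1), $(\sigma^*_{jl})^2\lesssim\min(1,2^j/l)\lesssim\tau_{jl}^2$. Therefore $\sum_k\min(|\beta_{jk}|,\lambda\sigma_{jk})^p\lesssim\Psi_j(\beta,\lambda)$ for $j\ge0$. Level $-1$ contributes $O(\min(1,\lambda^p))$. Apply Lemma 3.1. $\square$

## 4. Ideal Maxisets for Monotone Rules and Band Rules

### 4.1. Definition of the rules

Consider estimators
$$\hat f=\sum_{j<j_n}\sum_k\omega_j(|\hat\beta_{jk}|)\,\hat\beta_{jk}\,\tilde\psi_{jk},\tag{4.1}$$
where each $\omega_j:[0,\infty)\to[0,1]$ may depend measurably on $n$ and on the whole sample.

**Definition 4.1.** The estimator (4.1) is a *monotone rule* if every $\omega_j$ is nondecreasing. It is a *band rule* if there is a constant $\eta\in(0,1]$ such that every $y>0$ with $\omega_j(y)\ge1/2$ lies in an interval $[z,(1+\eta)z]$ on whose interior $\omega_j\ge1/4$.

Monotone rules are band rules. They include projection estimators, and hard or soft thresholding with arbitrary level-dependent random thresholds. Without a condition on widths, $\omega_j$ could treat any two coefficients of different magnitudes in unrelated ways.

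Our lower bounds hold at each fixed $f$ for every rule. They therefore also cover weights chosen with knowledge of $f$.

### 4.2. Upper bound for the maxisets

**Theorem 4.1.** *Let $2/p<\alpha<1$ and $b\in\{0,1\}$. Every band rule satisfies $MS(\hat f,r_n)\subset\mathcal U_{\alpha,b}$. Every monotone rule satisfies $MS(\hat f,r_n)\subset\mathcal M_{\alpha,b}$.*

The proof uses an interval on which $f$ is bounded below. The noise produced there fills every band of magnitudes of order $n^{-1/2}$. A rule that keeps true coefficients of this size, wherever they lie, must keep that noise too.

In the next two statements, $f$ is bounded and $f\ge h>0$ on an interval $J$. Fix $\varepsilon>0$. Call $(n,j)$ *admissible* if $n^\varepsilon\le2^j\le n^{1-\varepsilon}$ and $n$ is sufficiently large.

**Lemma 4.1.** *Fix $\kappa>0$. There are $c_0>0$ and $C_0\ge1$ with the following property. Let $(n,j)$ be admissible. Let $B$ be a set of at least $\kappa2^j$ indices whose wavelets $\psi_{jk}$ have disjoint supports in $J$, and let $e_k\in\{-1,1\}$. Then, with probability at least $1-1/n$,*
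$$\#\{k\in B:\ e_k\sqrt nZ_{jk}\in[u,u+\tfrac12]\}\ge c_02^je^{-C_0u^2}$$
*for all $u\in\frac12\mathbb Z$ such that $e^{C_0u^2}\le2^{2j/3}$.*

The proof is in the Appendix. Write
$$\Delta_{jk}=\big|\omega_j(|\hat\beta_{jk}|)\hat\beta_{jk}-\beta_{jk}\big|,\qquad \nu_j(x)=\#\{k:\ x<|\beta_{jk}|\le2x\}.$$

**Proposition 4.1.** *For a band rule there are $C_1,C_2$ such that, for admissible $(n,j)$,*
$$\mathbb E\sum_k\Delta_{jk}^p\gtrsim\sum_x x^p\min\big(\nu_j(x),\,2^je^{-C_2nx^2}\big).\tag{4.2}$$
*The sum runs over dyadic $x\ge C_1/\sqrt n$ with $e^{C_2nx^2}\le2^{2j/3}$. For a monotone rule we also have*
$$\mathbb E\sum_k\Delta_{jk}^p\gtrsim\min\Big(2^jn^{-p/2},\ \sum_k|\beta_{jk}|^p\mathbf 1\{|\beta_{jk}|\le n^{-1/2}\}\Big).\tag{4.3}$$

*Proof.* Call $k$ *quiet* if $|\beta_{jk}|\le n^{-1/2}$. Choose a set of $\asymp2^j$ indices whose wavelets have disjoint supports in $J$.

Suppose that at least half of them are not quiet. Apply Lemma 4.1 to those, with $e_k=\operatorname{sign}\beta_{jk}$ and $u=-1$. With probability at least $1-1/n$, there are $\gtrsim2^j$ indices with $|\hat\beta_{jk}|\le|\beta_{jk}|-\frac12n^{-1/2}$. Since $\omega_j\le1$, we get $\mathbb E\sum_k\Delta_{jk}^p\gtrsim2^jn^{-p/2}$. This implies both (4.2) and (4.3).

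Otherwise, apply the lemma to the quiet ones with $e_k=1$, and call its event $\Omega$. An open interval of length 4 contains $[u-1,u+\frac32]$ for some $u\in\frac12\mathbb Z$. So the following holds on $\Omega$.

$(*)$ If $e^{C_0y^2}\le2^{2j/3}$, every open subinterval of $(0,y)$ of length at least 4 contains $\sqrt n\hat\beta_{jk}$ for $\gtrsim2^je^{-C_0y^2}$ quiet indices $k$.

*Proof of (4.2).* Take $C_2=25C_0$ and $C_1\ge32/\eta$. Fix $x$ in the stated range and put
$$G=\{k:\ x<|\beta_{jk}|\le2x,\ |Z_{jk}|\le x/4\}.$$
For $C_1$ large, Chebyshev's inequality gives $\mathbb P(|Z_{jk}|>x/4)\le1/8$. Markov's inequality then gives $\mathbb P(\#G\ge\nu_j(x)/2)\ge3/4$. We work on the intersection of this event with $\Omega$.

If $\omega_j(|\hat\beta_{jk}|)<1/2$ for all $k\in G$, then $\Delta_{jk}\ge3x/8$ on $G$.

If not, $\omega_j(y)\ge1/2$ for some $y\in[3x/4,9x/4]$. Then $\omega_j\ge1/4$ on an open subinterval of $(3x/8,5x)$ of length at least $3\eta x/8\ge4/\sqrt n$. By $(*)$, this interval contains $\hat\beta_{jk}$ for $\gtrsim2^je^{-C_2nx^2}$ quiet indices. For each of them, $\Delta_{jk}\ge3x/32-n^{-1/2}\ge x/16$.

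In both cases we obtain
$$\mathbb E\,\#\{k:\Delta_{jk}\ge x/16\}\gtrsim\min\big(\nu_j(x),2^je^{-C_2nx^2}\big).$$
Multiply by $x^p$ and sum, using $\sum_{x\text{ dyadic}}x^p\mathbf 1\{\Delta\ge x/16\}\lesssim\Delta^p$.

*Proof of (4.3).* There is $c_1>0$ such that $\mathbb P(\beta_{jk}Z_{jk}\le0)\ge c_1$ for every $k\in\mathbb Z$. Indeed, by (2.2) and the Berry–Esseen theorem, this probability is at least $\frac12-C(n\pi_{jk})^{-1/2}$. This exceeds $1/4$ when $n\pi_{jk}$ exceeds some constant $C'$. If $n\pi_{jk}\le C'$, the support of $\psi_{jk}$ contains no observation with probability at least $e^{-2C'}$, and then $Z_{jk}=-\beta_{jk}$.

Let $V_0$ be the sum of $|\beta_{jk}|^p$ over all quiet $k\in\mathbb Z$. Let $V$ be the same sum restricted to $\beta_{jk}Z_{jk}\le0$. Since $V\le V_0$ and $\mathbb EV\ge c_1V_0$, the event $\Omega\cap\{V\ge c_1V_0/2\}$ has probability at least $c_1/2-1/n$. On this event there are two cases.

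- If $\omega_j(4/\sqrt n)\ge1/2$, apply $(*)$ to $(4,8)$. It gives $\gtrsim2^j$ indices with $\Delta_{jk}\ge n^{-1/2}$.
- If $\omega_j(4/\sqrt n)<1/2$, consider an index counted in $V$. Either $\hat\beta_{jk}\beta_{jk}\le0$, or $|\hat\beta_{jk}|\le|\beta_{jk}|\le n^{-1/2}$ and its weight is below $1/2$. So $\Delta_{jk}\ge|\beta_{jk}|/2$, and $\sum_k\Delta_{jk}^p\ge2^{-p}V$.

This proves (4.3). $\square$

*Proof of Theorem 4.1.* Let $f\in MS(\hat f,r_n)$. Levels $j\ge j_n$ are not estimated, so $f\in\mathcal B^{\alpha/2}_{p,\infty}$. Thus $|\beta_{jk}|\lesssim2^{-j(1/2+\delta)}$ with $\delta=\alpha/2-1/p>0$. In particular $f$ is bounded and continuous, and Proposition 4.1 applies.

We check the criterion of Lemma 3.1(1). As $S(\beta,\lambda)\le\|f\|^p$, only small $\lambda$ matter. Levels with $2^j\le\lambda^{-2(1-\alpha)}$ contribute $O(\lambda^{\alpha p})$. A level contributes nothing unless $\lambda\lesssim2^{-j(1/2+\delta)}$. Hence, for a suitable $\varepsilon$, all remaining levels are admissible when $n\asymp\lambda^{-2}$.

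Suppose that rank $l$ of such a level is counted in $S(\beta,\lambda)$, and that $x<\beta^*_{jl}\le2x$ with $x$ dyadic. Then $\lambda\tau_{jl}/4<x<\lambda\tau_{jl}$, so $x>\lambda/5$ and $l<2^{j+1}e^{-x^2/\lambda^2}$. The level therefore contributes at most
$$w_j\sum_x(2x)^p\min\big(\nu_j(x),\,2^{j+1}e^{-x^2/\lambda^2}\big),$$
where $x>\lambda/5$ and $e^{x^2/\lambda^2}<2^{j+1}$. Put
$$n_1=\lfloor\lambda^{-2}/(2C_2)\rfloor,\qquad n_2=\lceil25C_1^2\lambda^{-2}\rceil .$$
Terms with $x\ge C_1/\sqrt{n_1}$ are controlled by (4.2) at sample size $n_1$, since $e^{C_2n_1x^2}\le e^{x^2/(2\lambda^2)}\le2^{2j/3}$. For the other terms, $n_2x^2$ is at least $C_1^2$ and is bounded above, so (4.2) controls them at sample size $n_2$. Summing over $j$ gives
$$S(\beta,\lambda)\lesssim\lambda^{\alpha p}+r_{n_1}+r_{n_2}\lesssim\rho(\lambda).$$
Hence $f\in\mathcal U_{\alpha,b}$.

Now let the rule be monotone. By Lemma 3.1(2), $\beta^*_{j,2^j}\le C_3\lambda_j$ for some $C_3\ge1$. Take $n=\lfloor\kappa\lambda_j^{-2}\rfloor$ with a fixed $\kappa\le C_3^{-2}$. For large $j$ the pair $(n,j)$ is admissible, and all coefficients of rank above $2^j$ are quiet. By (4.3) and (3.1),
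$$\min\big((2^j/n)^{p/2},\,w_jR_j(\beta)\big)\le C\kappa^{-\alpha p/2}\rho(\lambda_j).$$
On the other hand, $(2^j/n)^{p/2}\ge c\,\kappa^{-p/2}\rho(\lambda_j)$. The constants $c,C$ do not depend on $\kappa$. For $\kappa$ small, the minimum must therefore be its second term, and $f\in\mathcal M_{\alpha,b}$. $\square$

### 4.3. Ideal rules

Let $n_{ji}$ be the number of observations in $[i2^{-j},(i+1)2^{-j})$. Put $a=\sum|a_i|$, $d=\#I$, $L=4p+4$, and
$$\hat H=\max\Big(16p,\ \max_i\frac{2^{j_n}n_{j_ni}}{n}\Big),\qquad \hat A=16dLa^2\hat H,\qquad Q_j(x)=\frac{2^j}{\exp(nx^2/\hat A)-1}.$$

**The band rule $\hat f^B$.** For $0\le j<j_n$ and dyadic $x$, keep the coefficients with $|\hat\beta_{jk}|\in(x,2x]$ if
$$\hat N_j(x):=\#\{k:|\hat\beta_{jk}|>x\}>2Q_j(x/2),$$
and discard them otherwise. Denote the resulting coefficients by $\hat\beta^B_{jk}$.

**The monotone rule $\hat f^M$.** For $0\le j<j_n$, use $\hat\beta_{jk}\mathbf 1\{|\hat\beta_{jk}|>T\}$, where $T\ge0$ is the smallest threshold that minimizes the $\ell_p$ distance of this vector to $\hat\beta^B_{j\cdot}$.

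Both rules keep all of level $-1$. They depend on $p$ and on the basis, but not on $\alpha$, $b$ or $\|f\|_\infty$.

**Theorem 4.2.** *For all $\alpha\in(2/p,1)$ and $b\in\{0,1\}$, $MS(\hat f^B,r_n)$ is the set of densities in $\mathcal U_{\alpha,b}$, and $MS(\hat f^M,r_n)$ is the set of densities in $\mathcal M_{\alpha,b}$. These are the ideal maxisets of band rules and of monotone rules respectively.*

The function $Q_j(x)$ bounds the number $D_j(x)=\#\{k:|Z_{jk}|>x\}$ of large noise terms on the whole line. The next lemma, proved in the Appendix, makes this precise.

**Lemma 4.2.** *Let $f$ be bounded. There are events $\Omega_n$ and $F_j$, $0\le j<j_n$, with $\mathbb P(\Omega_n^c)\lesssim n^{-2p}$ and $\mathbb P(F_j)\lesssim2^{-j(2p+1)}$, such that $\hat A\asymp1$ on $\Omega_n$, and $D_j(x)\le Q_j(x)$ for all dyadic $x$ on $\Omega_n\setminus F_j$.*

**Proposition 4.2.** *Let $f$ be a bounded density with $\|f\|<\infty$, and put*
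$$\mathcal R_n=\sum_{0\le j<j_n}w_j\Psi_j(\beta,n^{-1/2})+\sum_{j\ge j_n}w_j|\beta_{j\cdot}|_p^p+n^{-p/2}.$$
*Then*
$$\mathbb E\|\hat f^B-f\|^p\lesssim\mathcal R_n,\qquad \mathbb E\|\hat f^M-f\|^p\lesssim\mathcal R_n+\sum_{j\ge0}\min\big((2^j/n)^{p/2},w_jR_j(\beta)\big).$$

*Proof.* By (2.1), level $-1$ contributes $O(n^{-p/2})$. Both losses are always $O(n^{p-1})$, so $\Omega_n^c$ is negligible. Work on $\Omega_n$, fix $0\le j<j_n$, and drop the index $j$. Put
$$N(x)=\#\{k:|\beta_k|>x\},\qquad M(x)=\#\{k:|\hat\beta^B_k-\beta_k|>x\},\qquad t_l=(\hat A/n)^{1/2}\tau_l .$$
Then $Q(t_l)=l$, and $Q(x/2)\ge4Q(x)$ by convexity.

*The band rule.* Let $x$ be dyadic. An index with error above $2x$ either has $|Z_k|>x$, or is discarded and has $|\hat\beta_k|>x$. Let $(x',2x']$ be the lowest discarded band with $x'\ge x$. There are at most $\hat N(x')\le2Q(x'/2)$ indices of the second kind. Hence
$$M(2x)\le D(x)+2Q(x/2).\tag{4.4}$$
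Since $p>2$, dyadic summation gives $|\hat\beta^B-\beta|_p^p\lesssim|Z|_2^p+2^jn^{-p/2}$. By (2.1) and the Cauchy–Schwarz inequality, the events $F_j$ contribute to the risk at most a constant times
$$\sum_jw_j(2^j/n)^{p/2}\,2^{-j(p+1/2)}\lesssim n^{-p/2}.\tag{4.5}$$

Now work outside $F_j$. An index with error above $2x$ either has $|\beta_k|>x$, or is kept and has $|\hat\beta_k|>x$. If there are indices of the latter kind, let $(x',2x']$ be the lowest kept band with $x'\ge x$. Then
$$\hat N(x')\le N(x'/2)+D(x'/2)\le N(x'/2)+\tfrac12\hat N(x').$$
It follows that $M(2x)\le3N(x/2)$. From (4.4) we also have $M(2x)\le3Q(x/2)\le Q(x/4)$. Since $M(2x)$ is an integer,
$$M(2x)\le3\,\#\{l:\min(\beta^*_l,t_l)\ge x/4\}.$$
Dyadic summation gives $|\hat\beta^B-\beta|_p^p\lesssim\Psi_j(\beta,n^{-1/2})$, which proves the first bound.

*The monotone rule.* By the triangle inequality, its $\ell_p$ error at level $j$ is at most
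$$2|\hat\beta^B-\beta|_p+\min_{T\ge0}\big|\hat\beta\,\mathbf 1\{|\hat\beta|>T\}-\beta\big|_p .$$
The choice $T=0$ has error $|Z|_p$, so (4.5) again covers the events $F_j$.

Outside $F_j$ we have $Z^*_l\le2t_l$, because $D(x)<l$ for the dyadic $x\in(t_l,2t_l]$. So $T=0$ gives $|Z|_p^p\lesssim2^jn^{-p/2}$.

For a second choice, let $K$ be the largest $l\le2^j$ with $\beta^*_l>t_l$, or $K=0$ if there is none. Take $T=4t_{K+1}$. The error at index $k$ is at most
$$2\min(|\beta_k|,T)+3|Z_k|\mathbf 1\{|Z_k|>T/2\}.$$
For $l\le K$ we have $\min(\beta^*_l,t_l)\ge t_K$, and for $K<l\le2^j$ we have $\beta_l^*\le t_l$. So the $p$th powers of the first term sum to $O(\Psi_j+R_j)$.

The second term involves only the $K$ largest values of $|Z_k|$. For $l\le K$ we have $\tau_l^2\le\tau_K^2+\log(K/l)$ and $\tau_K^2\ge\log2$. Hence its $p$th powers sum to $O(\sum_{l\le K}t_l^p)=O(Kt_K^p)=O(\Psi_j)$. Taking the better of the two choices of $T$ proves the second bound. $\square$

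*Proof of Theorem 4.2.* For a density in $\mathcal U_{\alpha,b}$, Lemma 3.1 gives $\mathcal R_n\lesssim r_n$. For a density in $\mathcal M_{\alpha,b}$, the additional sum in Proposition 4.2 is $O(r_n)$ by (3.2). The converse inclusions follow from Theorem 4.1, since $\hat f^B$ is a band rule with $\eta=1$ and $\hat f^M$ is monotone. $\square$

## 5. On the Significance of Small Coefficients and of Variances

Both examples start from the same heavy-tailed density. Let $\gamma(x)$ be proportional to $(x_0+|x|)^{-1}\log^{-2}(x_0+|x|)$, normalized by $\sum_{k\in\mathbb Z}\gamma(k)=1$. Put
$$g=\sum_k\gamma(k)\,\tilde\phi(\cdot-k).$$
For $x_0$ large, $\log\gamma$ has an arbitrarily small Lipschitz constant. The partition of unity then gives $\gamma/2\le g\le3\gamma/2$. So $g$ is a positive continuous density, and its coefficients vanish at all levels $j\ge0$.

### 5.1. The cost of keeping the largest coefficients

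**Theorem 5.1.** *Let $2/p<\alpha<1$, $s=\alpha/(2(1-\alpha))$ and $s'=s(1-1/p)$. There is a density $f_1\in\mathcal B^s_{\infty,\infty}$ at which, for all large $n$:*

1. *$\hat f^B$ has risk $\lesssim n^{-sp/(1+2s)}$;*
2. *every monotone rule has risk $\gtrsim n^{-s'p/(1+2s')}(\log n)^{-4}$.*

*The exponent in 2 is sharp: $\hat f^M$ has risk $O(n^{-s'p/(1+2s')})$ at every density in $\mathcal U_{\alpha,0}$.*

*Proof.* Put
$$f_1=g+\sum_{j\ge j_0}\ \sum_{0\le k<2^{j(1+s)}j^{-4}}2^{-j(s+1/2)}\tilde\psi_{jk}.$$
Level $j$ has supremum $O(2^{-js})$ and is supported in $|x|\lesssim2^{js}j^{-4}$. On that set $g\gtrsim j^22^{-js}$. So level $j$ is bounded in modulus by $Cj^{-2}g$. For $j_0$ large, $f_1$ is a density with $g/2\le f_1\le3g/2$.

Clearly $f_1\in\mathcal B^s_{\infty,\infty}$. Statement 1 follows from Proposition 3.1 and Theorem 4.2, as $\alpha/2=s/(1+2s)$.

For statement 2, choose $2^j\asymp n^{1/(1+2s')}$. The pair $(n,j)$ is admissible. Since $s>s'$, all coefficients of this level are quiet. Moreover,
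$$(2^j/n)^{p/2}\asymp2^{-js'p},\qquad w_j|\beta_{j\cdot}|_p^p\asymp2^{-js'p}j^{-4}.$$
Now apply (4.3).

For the last claim, Lemma 3.1(3) with $b=0$ gives $w_jR_j\lesssim2^{-js'p}$. Insert this in Proposition 4.2. $\square$

### 5.2. The cost of ignoring the variances

**Theorem 5.2.** *Let $2/p<\alpha<1$. There is a density $f_2\in\mathcal B^{\alpha/2}_{p,\infty}\cap W^*_\alpha$ at which every band rule has risk $\gtrsim n^{-\alpha p/(2+\alpha)}$ for all large $n$. Conversely, at every density in $\mathcal B^{\alpha/2}_{p,\infty}\cap W^*_\alpha$,*
$$\mathbb E\|\hat f^B-f\|^p\lesssim(\log n/n)^{\alpha p/(2+\alpha)}.$$

*Proof.* Put $t=\alpha/(2-\alpha)$. Let $y_j$ be the least positive integer with $\gamma(y_j)\le2^{-jt}$. Then $\gamma(y_j)\asymp2^{-jt}$ and $y_{j+1}-y_j\to\infty$. Define
$$f_2=g+\kappa\sum_{j\ge j_0}\ \sum_{y_j\le k2^{-j}<y_j+1}2^{-j(t+1/2)}\tilde\psi_{jk}.$$
For $j_0$ large, the levels have disjoint supports. For $\kappa$ small, $f_2$ is then a density with $g/2\le f_2\le3g/2$.

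A nonzero coefficient of level $j\ge j_0$ has $\sigma_{jk}^2\lesssim2^{-jt}$, so $|\beta_{jk}|/\sigma_{jk}\gtrsim2^{-j(t+1)/2}$. Also
$$w_j|\beta_{j\cdot}|_p^p\asymp2^{-jtp}=\big(2^{-j(t+1)/2}\big)^{\alpha p}.$$
At level $-1$, the inequality $\beta_{-1k}\le\lambda\sigma_{-1k}$ forces $\gamma(k)\le\lambda^2$. These indices contribute at most $\min(1,\lambda^{2(p-1)})$. Hence $f_2\in W^*_\alpha$. Since $t\ge\alpha/2$, also $f_2\in\mathcal B^{\alpha/2}_{p,\infty}$.

Given $n$, take the largest $j$ with $\kappa2^{-j(t+1/2)}\ge2C_1/\sqrt n$. Then $2^j\asymp n^{1/(1+2t)}$. One term of (4.2) has $x\asymp n^{-1/2}$ and $\nu_j(x)=2^j$. The risk is therefore at least a constant times
$$(2^j/n)^{p/2}\asymp n^{-tp/(1+2t)}=n^{-\alpha p/(2+\alpha)}.$$

For the converse, note that $f$ is bounded. By (2.2), for large $j$, the inequality $|\beta_{jk}|\le x$ implies $|\beta_{jk}|\lesssim(2^{-j/2}x)^{1/2}\sigma_{jk}$. The definition of $W^*_\alpha$ and dyadic summation give
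$$w_j\sum_k\min(|\beta_{jk}|,x)^p\lesssim(2^{-j/2}x)^{\alpha p/2}.$$
Take $x^2=n^{-1}\log(1+n)$, so that $n^{-1/2}\tau_{jl}\le x$ for $j<j_n$. Apart from finitely many levels, which contribute $O(n^{-p/2})$,
$$w_j\Psi_j(\beta,n^{-1/2})\lesssim\min\big((2^jx^2)^{p/2},\ (2^{-j}x^2)^{\alpha p/4}\big).$$
The sum over $j$ is $O(x^{2\alpha p/(2+\alpha)})$. The other terms of $\mathcal R_n$ are $O(x^{\alpha p})$. Apply Proposition 4.2. $\square$

### 5.3. A bound for arbitrary procedures

Call a linear space $\mathcal E$ of arrays *symmetric* if $c\in\mathcal E$ and $c'^*_{jl}\le c^*_{jl}$ for all $j,l$ imply $c'\in\mathcal E$. Such a space is solid and invariant under permutations within levels. Besov spaces, weak Besov spaces and $\mathcal U_{\alpha,b}$ are examples.

**Theorem 5.3.** *Let $2/p<\alpha<1$ and $b\in\{0,1\}$. Let $\mathcal E$ be a symmetric linear space containing a continuous density. Some procedure has all densities of $\mathcal E$ in its maxiset for the rate $r_n$ if and only if $\mathcal E\subset\mathcal U_{\alpha,b}$.*

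*Proof.* Sufficiency follows from Theorem 4.2. For necessity, let $\hat f$ be such a procedure. Let $f_0\in\mathcal E$ be a density with $f_0\ge h>0$ on a bounded interval $J$. Fix $c\in\mathcal E$, and put
$$d_{jl}=\min\big(c^*_{jl},\,2^{-j(1/2+\varepsilon_0)}\big)\qquad(j\ge j_0,\ 1\le l\le\kappa2^j),$$
with $d_{jl}=0$ otherwise.

Let $m_{jl}=\lceil4(2^j/l)^{1/2}\rceil$. Then $\sum_{l\le\kappa2^j}m_{jl}\le10\sqrt\kappa\,2^j$. For $\kappa$ small and $j_0$ large, we can choose at each level disjoint blocks $B_{jl}$ of $m_{jl}$ indices, such that the corresponding $\tilde\psi_{jk}$ have disjoint supports in $J$. Draw $\theta_{jl}$ uniformly from $B_{jl}$, independently, and set
$$f_\theta=f_0+\sum_{j,l}d_{jl}\,\tilde\psi_{j\theta_{jl}}.$$
For $j_0$ large, the perturbation is bounded by $h/2$. So every $f_\theta$ is a density in $\mathcal E$.

If two values of $\theta$ differ only at $(j,l)$, the Kullback–Leibler divergence between the laws of the samples is $O(nd_{jl}^2)$, by the $\chi^2$ bound. Note that $\log m_{jl}\ge\tau_{jl}^2/2$. So, for a small $\kappa'>0$, the divergence is at most $\frac14\log m_{jl}$ whenever $d_{jl}\le\kappa'\tau_{jl}/\sqrt n$. For these blocks, apply Fano's inequality conditionally on the other coordinates. Since $m_{jl}\ge4$, every guess of $\theta_{jl}$ is wrong with average probability at least $1/4$.

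Guess $\theta_{jl}$ by the index of the largest coefficient of $\hat f-f_0$ in $B_{jl}$. A wrong guess forces a loss of at least $w_j(d_{jl}/2)^p$ in that block. Put
$$\Sigma_n=\sum_{j,l}w_jd_{jl}^p\,\mathbf 1\{d_{jl}\le\kappa'\tau_{jl}/\sqrt n\}\le\sum_{j,l}w_jd_{jl}^p<\infty.$$
Weight each term of $\Sigma_n$ by the probability, given $\theta$, of a wrong guess. The result is at most $\Sigma_n$ and has mean at least $\Sigma_n/4$. Hence, with prior probability at least $1/8$, the risk at $f_\theta$ is at least $2^{-p}\Sigma_n/8$.

Every $f_\theta$ belongs to $MS(\hat f,r_n)$. So there is a constant $C$ such that, with prior probability above $7/8$, the risk is at most $Cr_n$ for all $n$. The two events meet, and therefore $\Sigma_n\lesssim r_n$. By Lemma 3.1(1), $(d_{jl})\in\mathcal U_{\alpha,b}$.

Lemma 3.1(2) now gives $d_{j1}\lesssim2^{-j(1/2+2\varepsilon_0)}$. Thus the truncation is inactive for large $j$, and $d_{jl}=c^*_{jl}$ for $l\le\kappa2^j$. The terms of $\Phi(c,\lambda)$ decrease with $l$, so these ranks carry at least a fraction $\kappa/2$ of each large level. The finitely many other levels contribute $O(\min(1,\lambda^p))$. Hence $c\in\mathcal U_{\alpha,b}$. $\square$

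## Concluding remarks

For compactly supported densities, monotone rules reach the ideal maxiset of band rules. On $\mathbb R$ they can lose a power of $n$, and no choice of level-wise threshold repairs this. The many small coefficients in the tails must be kept while larger ones, produced by noise where the density is high, are discarded.

Variance normalization can gain a further power of $n$, as $f_2$ shows. By Theorems 4.2 and 5.2, $f_2\notin\mathcal U_{\alpha,1}$. By Theorem 5.3, no procedure attains the rate $v_n^{\alpha p}$ on all densities of a symmetric linear space containing $f_2$. This further gain therefore cannot be described by such spaces.

We have not treated the range $\alpha p\le2$ or the $L_p$ loss. Block rules, tree rules and position-dependent thresholds are in general not of the form (4.1), and among our lower bounds only Theorem 5.3 applies to them.

## 6. Appendix

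*Proof of Lemma 3.1.* 1. We have $S\le\Phi$ and
$$\Phi(c,\lambda)\le\sum_{m\le0}S(c,2^m\lambda)+\sum_{m\ge1}2^{-(m-1)p}S(c,2^m\lambda).$$
Apply (3.1).

2. Let $K\le2^j$ and $x=c^*_{jK}>0$. Since $2\tau_{jl}>1$ for $l\le2^j$,
$$w_jKx^p\le\Phi(c,2x)\lesssim\rho(x).$$
For $K=2^j$ and $x>\lambda_j$, (3.1) gives $(x/\lambda_j)^{(1-\alpha)p}\lesssim1$. For $K=1$, the display shows first that $x$ is bounded, and then that $x^{(1-\alpha_1)p}\lesssim2^{-j(p/2-1)}$. This is the second bound, because $(p/2-1)/((1-\alpha_1)p)>1/2$.

For ranks $l>2^j$ we use $c^*_{jl}\lesssim\lambda_j$ and $\tau_{jl}^2\le2^j/l$. Their contribution to $w_j\Psi_j(c,\lambda)$ is $O((2^j\lambda^2)^{p/2})$ if $\lambda\le\lambda_j$. If $\lambda>\lambda_j$, split the sum at $l=2^j\lambda^2/\lambda_j^2$. The contribution is then at most a constant times
$$2^{jp/2}\lambda^2\lambda_j^{p-2}\asymp(\lambda/\lambda_j)^2\rho(\lambda_j).$$
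Apply (3.2).

3. Boundedness follows from part 2. By (2.1),
$$w_jR_j\le w_j(\beta^*_{j,2^j})^{p-1}|\beta_{j\cdot}|_1\lesssim(2^{j/2}\lambda_j)^{p-1}=\big(2^{-j}(1+j)^b\big)^{s(p-1)},$$
and $s(p-1)>\alpha p/2$. The first $2^j$ ranks contribute to $w_j|\beta_{j\cdot}|_p^p$ at most $\Phi(\beta,2\beta^*_{j1})\lesssim\rho(2^{-j(1/2+2\varepsilon_0)})$. Both bounds are $O(2^{-jtp})$ for some $t>\alpha/2$. $\square$

For the last two proofs, put
$$\xi_{ji}=(2^j/n)^{1/2}\,(n_{j+1,i}-\mathbb En_{j+1,i}),\qquad\text{so that}\qquad \sqrt nZ_{jk}=\sum_{i\in I}a_i\,\xi_{j,2k+i}.\tag{6.1}$$

*Proof of Lemma 4.1.* Replace the sample size by a Poisson variable of mean $n$, keeping the normalization by $n$. The counts in (6.1) become independent Poisson variables. For $k\in B$, their means $\Lambda$ are of order $n2^{-j}\ge n^\varepsilon$.

Let $|u|\le\sqrt{\log n}$. By Chebyshev's inequality, the sum of all but one of the terms in (6.1) is bounded by a constant with probability at least $1/2$. Condition on such a value. The event $e_k\sqrt nZ_{jk}\in[u,u+\frac12]$ then asks the remaining count $N$ to lie in an interval of length $\asymp\sqrt\Lambda$. This interval lies within $C(1+|u|)\sqrt\Lambda\le\Lambda/2$ of $\Lambda$. Stirling's formula gives
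$$\mathbb P(N=m)\ge\frac1{e\sqrt m}\exp\Big(-\frac{(m-\Lambda)^2}{\Lambda}\Big)\qquad(m\ge1).$$
So the event has probability at least $ce^{-C_0u^2}$, where we may take $C_0\ge1$. Every $u$ in the statement satisfies $|u|\le\sqrt{\log n}$.

These events are independent for $k\in B$. For each such $u$, Chernoff's bound shows that their number falls below half its mean with probability at most $\exp(-c'2^{j/3})$. Take a union bound over the $O(\sqrt{\log n})$ values of $u$. Finally, condition on the sample size being $n$, which multiplies probabilities by at most $e\sqrt n$. As $2^j\ge n^\varepsilon$, the result is below $1/n$ for large $n$. $\square$

*Proof of Lemma 4.2.* Define $H$ like $\hat H$, with the counts replaced by their means. Then $16p\le H\le\max(16p,\|f\|_\infty)$.

*Step 1: the estimate $\hat H$.* If $H>16p$, the heaviest bin has mean count at least $16p\log n$. Chernoff's bound gives $\mathbb P(\hat H<H/2)\le n^{-2p}$. If $H=16p$, this probability is zero.

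Let $y=e^2Hn2^{-j_n}$. A bin with mean count $\Lambda$ reaches $y$ with probability at most $(e\Lambda/y)^y\le(e\Lambda/y)e^{1-y}$. The means sum to $n$, so $\mathbb P(\hat H>8H)\lesssim n^{-2p}$.

*Step 2: a summable tail bound.* Put $h_i=2^j\mathbb En_{j+1,i}/n$. Then $h_i\le H$ and $\sum_ih_i=2^j$. Since $2^j/n\le1/\log n$, we have $\mathbb Ee^{\pm\vartheta\xi_{ji}}\le e^{\vartheta^2h_i}$ for $0\le\vartheta\le\sqrt{\log n}$.

Let $0<u\le u_n:=2H\sqrt{\log n}$. Put $\vartheta=u/(2H)$ and $z=u^2/(4H)$. Markov's inequality for $\cosh(\vartheta\xi_{ji})-1$, together with convexity, gives
$$\mathbb P(|\xi_{ji}|>u)\le\frac{h_i}{H}\cdot\frac{e^z-1}{\cosh2z-1}\le\frac{h_i}{e^z-1}.\tag{6.2}$$
Let $\Omega_n$ be the event that $H/2\le\hat H\le8H$ and that $|\xi_{ji}|\le u_n$ for all $i$ and $0\le j<j_n$. Step 1 and (6.2) give $\mathbb P(\Omega_n^c)\lesssim n^{-2p}$.

*Step 3: counting exceedances.* Put
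$$D^\pm(u)=\#\{i:\pm\xi_{ji}>u\},\qquad \zeta(u)=\frac{2^j}{e^z-1},\qquad q(u)=\frac{2^j}{e^{z/L}-1}\ge L\zeta(u).$$
Multinomial counts are negatively associated [11]. In particular, the probability that several counts all exceed given levels is at most the product of the individual probabilities, and the same holds for falling below given levels. By (6.2), $\mathbb P(D^\pm(u)\ge m)\le\zeta(u)^m/m!$ for $u\le u_n$. Since $L>e^2$,
$$\mathbb P\big(D^\pm(u)>q(u)\big)\le\min\big(e^{-q(u)},\,\zeta(u)\big).$$

Let $F_j$ be the union of these events over both signs and all $u=\sqrt n\,x/a\le u_n$ with $x$ dyadic. Use the first bound when $q(u)\ge2^{j/2}$. Otherwise $e^{z/L}>1+2^{j/2}$, and the second bound is $O(2^{j-jL/2})$. Both $q$ and $\zeta$ decrease by a factor of at least 4 when $u$ doubles. Therefore
$$\mathbb P(F_j)\lesssim e^{-2^{j/2}}+2^{j-jL/2}\lesssim2^{-j(2p+1)}.$$

On $\Omega_n\setminus F_j$, formula (6.1) gives $D_j(x)\le2d\,q(\sqrt n\,x/a)$ for every dyadic $x$. This is at most $Q_j(x)$, by convexity and because $\hat A\ge8dLa^2H$. $\square$
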